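# A Necessary and Sufficient Condition on the Mixing Weights of a Derivative-Free Conjugate Gradient Family under the Minty Condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The projection method of Ibrahim, Kumam and Kumam for constrained nonlinear equations mixes a three-term Polak–Ribière–Polyak direction and a three-term Hestenes–Stiefel direction, with weights $1-\lambda_t$ and $\lambda_t$. It is known to converge for bounded weights if the operator is Lipschitz continuous and satisfies the Minty condition at every solution. In this paper, all weight sequences that guarantee convergence on this class are determined. Either $\lambda_t=1$ infinitely often, or the products of the nonzero numbers $(1-\lambda_t)^2$ satisfy the Denjoy–Carleman quasi-analyticity condition. For every other sequence, the method fails on an unconstrained problem in $\mathbb R^3$. Furthermore, for bounded weights that stay away from $1$, the worst-case number of evaluations needed to reach a residual $\epsilon$ is of exact order $\epsilon^{-4}$ on this class. It is $O(\epsilon^{-2})$ if $\lambda_t\equiv1$, or if the weights are bounded and the operator is monotone.

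**INDEX TERMS** Nonlinear equations, conjugate gradient method, projection method, Minty condition, Carleman's inequality, evaluation complexity.

## I. INTRODUCTION

Given a map $\varphi:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $\Omega$, we seek $v$ with
$$\varphi(v)=0,\qquad v\in\Omega. \tag{1}$$
Large problems of this kind are often solved by combining a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [2].

Zhang, Zhou and Li introduced the three-term Polak–Ribière–Polyak (TTPRP) and Hestenes–Stiefel (TTHS) directions in [3], [4]. Cheng, Xiao and Hu [5] used a one-parameter combination of two directions for systems of equations. Ibrahim, Kumam and Kumam [1] then combined TTPRP and a modified TTHS with weights $1-\lambda_t$ and $\lambda_t$, using the line search of Ou and Li [6]. They obtained convergence for bounded $\{\lambda_t\}$, with monotonicity relaxed to the Minty condition (A3 below).

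Later frameworks [7]–[9] control the length of the direction, typically by requiring $\|d_t\|\le c\|\varphi(v_t)\|$. The same bound is proved for the recent spectral methods in [10]. Section V shows that the family of [1] admits no such bound uniformly over the Minty class. For smooth minimization with Wolfe-type searches, Dai and Yuan [11] and Dai [12] gave conditions on the conjugate gradient parameter that are sufficient and, in a certain sense, necessary. These are the closest precedents known to us. They rely on an objective function, which (1) does not have.

The descent identity of the family in [1] holds for every real weight, and nothing in [1] indicates how to choose one. We therefore ask: *which weight sequences make the method converge, and does the choice affect its cost?* Let $\delta_t=|1-\lambda_t|$. Put $\hat\delta_t=\delta_t$ if $\delta_t\ne0$ and $\hat\delta_t=1$ otherwise, and let $G_k=(\hat\delta_1\cdots\hat\delta_k)^{1/k}$. We prove that convergence on all Lipschitz Minty problems is equivalent to
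$$\lambda_t=1\text{ for infinitely many }t,\quad\text{or}\quad \sum_{t\ge1}\ \sup_{k\ge t}G_k^{-2}=\infty. \tag{Q}$$
By the Denjoy–Carleman theorem [13, §1.3], the series diverges exactly when the smooth functions with $|f^{(k)}|\le C^{k+1}(\hat\delta_1\cdots\hat\delta_k)^2$ form a quasi-analytic class. Our proofs do not use this interpretation. For example, $\lambda_t=1+t^p$ with $p\ge0$ satisfies (Q) exactly when $p\le1/2$. We also show that the choice among bounded weights can square the worst-case number of evaluations.

Two earlier ideas are used. The observation that short steps shrink PRP-type directions goes back to Gilbert and Nocedal [14]. Building a bad run first and fitting a problem to it afterwards follows Powell [15] and Cartis, Gould and Toint [16].

Section II recalls the method. Section III proves that (Q) is sufficient, and Section IV that it is necessary. Section V applies the analysis to particular weights.

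## II. ALGORITHM

Write $\varphi_t=\varphi(v_t)$ and $y_{t-1}=\varphi_t-\varphi_{t-1}$, and let $P_\Omega$ be the Euclidean projection onto $\Omega$. The modified Hestenes–Stiefel denominator of [1] is
$$d_{t-1}^Tu_{t-1}=\|d_{t-1}\|^2+\max\{0,d_{t-1}^Ty_{t-1}\}.$$

**Algorithm 1** ([1], with unrestricted weights).

**Input.** $v_0\in\Omega$; $\zeta,\varsigma>0$; $\varrho\in(0,1)$; $\tau\in(0,2)$; $\mu_t\in[\mu_{\min},1]$ with $\mu_{\min}>0$; real weights $\lambda_t$.

**Step 1.** Stop if $\varphi_t=0$.

**Step 2.** Put $d_0=-\varphi_0$ and, for $t\ge1$,
$$d_t=-\varphi_t+\Big(\frac{1-\lambda_t}{\|\varphi_{t-1}\|^2}+\frac{\lambda_t}{d_{t-1}^Tu_{t-1}}\Big)\big[(\varphi_t^Ty_{t-1})d_{t-1}-(\varphi_t^Td_{t-1})y_{t-1}\big]. \tag{2}$$

**Step 3.** Try $\alpha=\zeta,\zeta\varrho,\zeta\varrho^2,\dots$ until $x=v_t+\alpha d_t$ satisfies
$$-\varphi(x)^Td_t\ge\varsigma\alpha\xi\|d_t\|^2,\qquad \xi=\mu_t+(1-\mu_t)\|\varphi(x)\|. \tag{3}$$
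Call the accepted values $\alpha_t$ and $x_t$.

**Step 4.** Put $\rho_t=\varphi(x_t)^T(v_t-x_t)/\|\varphi(x_t)\|^2$ and $v_{t+1}=P_\Omega[v_t-\tau\rho_t\varphi(x_t)]$. Increase $t$ and go to Step 1.

Since (3) forces $\varphi(x_t)\ne0$, the additional stopping test at $x_t$ in [1] is omitted. Note that $\mu_{\min}\le\xi\le\max\{1,\|\varphi(x)\|\}$. We set
$$\omega=\varsigma\mu_{\min},\qquad r_t=\frac{\|d_t\|}{\|\varphi_t\|},\qquad\theta_t=\frac{\|y_{t-1}\|}{\|\varphi_{t-1}\|},\qquad\kappa_t=\frac{\|\varphi_{t-1}\|^2}{d_{t-1}^Tu_{t-1}}.$$
The scalar factor in (2) equals $\gamma_t/\|\varphi_{t-1}\|^2$, where $\gamma_t=(1-\lambda_t)(1-\kappa_t)+\kappa_t$.

**Lemma 2.1.** *We have $\varphi_t^Td_t=-\|\varphi_t\|^2$, $r_t\ge1$ and, for $t\ge1$,*
$$r_t\le1+(1+\delta_tr_{t-1})\theta_t. \tag{4}$$

*Proof:* The bracket in (2) is the image of $\varphi_t$ under a skew-symmetric matrix of norm at most $\|d_{t-1}\|\|y_{t-1}\|$. This gives the first two claims and $r_t\le1+|\gamma_t|r_{t-1}\theta_t$. Since $0<\kappa_t\le r_{t-1}^{-2}\le1$, we have $|\gamma_t|\le\delta_t+r_{t-1}^{-2}$, and (4) follows. ∎

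**Lemma 2.2.** *Let $g=\varphi_t$, $f=\varphi_{t-1}$, and let $e$ be a unit vector orthogonal to $g$.*

*(i) If $-d_{t-1}=f=\epsilon(g/\|g\|+e)$ with $0<2\epsilon\le\|g\|$, then $d_t=-g-\|g\|^2e/(2\epsilon)$ for every $\lambda_t$.*

*(ii) If $e$ is also orthogonal to $f$, then $D_j=e^Td_j$ satisfies*
$$D_t=\gamma_t\,\frac{g^T(g-f)}{\|f\|^2}\,D_{t-1}.$$
*If moreover $4\|f\|^2\le\min\{1,\delta_t\}D_{t-1}^2$, then $\gamma_t$ has the sign of $1-\lambda_t$ and $|\gamma_t|\ge\delta_t/2$.*

*Proof:* (i) Here $d_{t-1}^Ty_{t-1}=2\epsilon^2-\epsilon\|g\|\le0$, so $\kappa_t=\gamma_t=1$. The bracket in (2) is $(g^Tf)g-\|g\|^2f=-\epsilon\|g\|^2e$, and $\|f\|^2=2\epsilon^2$.

(ii) Multiply (2) by $e^T$. The extra hypothesis gives $\kappa_t\le\frac14\min\{1,\delta_t\}$. ∎

## III. CONVERGENCE ANALYSIS

We use the hypotheses of [1].

**Assumption 1.**

- **A1.** Problem (1) has a solution.
- **A2.** $\varphi$ is $L$-Lipschitz on $\mathbb R^n$.
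- **A3.** $\varphi(w)^T(w-v^*)\ge0$ for every solution $v^*$ and every $w\in\mathbb R^n$.

Fix a solution $v^*$, and put $R=\|v_0-v^*\|$ and $\ell_t=\rho_t\|\varphi(x_t)\|$. In this section $c$ and $C$ are positive constants that depend only on $L,R,\zeta,\varsigma,\varrho,\tau,\mu_{\min}$.

**Lemma 3.1.** *Under Assumption 1, Step 3 terminates, $\|v_t-v^*\|$ is nonincreasing, and*
$$\sum_t\ell_t^2\le\frac{R^2}{\tau(2-\tau)},\qquad\theta_{t+1}\le\frac{\tau L\ell_t}{\|\varphi_t\|},\qquad\alpha_t\ge\frac c{r_t^2},\qquad\ell_t\ge\frac{c\|\varphi_t\|}{r_t^2}. \tag{5}$$

*Proof:* As $\alpha\to0$, the two sides of (3) tend to $\|\varphi_t\|^2>0$ and $0$, so the search ends. By A3, $\varphi(x_t)^T(v_t-v^*)\ge\ell_t\|\varphi(x_t)\|$. Since $P_\Omega$ is nonexpansive,
$$\|v_{t+1}-v^*\|^2\le\|v_t-v^*\|^2-\tau(2-\tau)\ell_t^2,\qquad\|v_{t+1}-v_t\|\le\tau\ell_t.$$
This gives the first two bounds, together with $\ell_t\le R$ and $\|\varphi_t\|\le LR$.

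Let $h_t=\|x_t-v_t\|$. By (3) and A2,
$$\ell_t\ge\frac{\omega h_t^2}{\|\varphi_t\|+Lh_t}. \tag{6}$$
Hence $h_t\le C$. If $\alpha_t<\zeta$, then $\alpha'=\alpha_t/\varrho$ was rejected. Its trial point lies within $C/\varrho$ of $v_t$, so its value $\xi'$ is bounded by a constant. Rejection and A2 give
$$\|\varphi_t\|^2<(L+\varsigma\xi')\alpha'\|d_t\|^2.$$
Thus $\alpha_t\ge c/r_t^2$ in all cases, and $h_t\ge c\|\varphi_t\|/r_t$. The right side of (6) increases with $h_t$, which yields the last bound. ∎

**Lemma 3.2.** *The series in (Q) converges if and only if there are $\sigma_t>0$ with*
$$\sum_t\sigma_t^2<\infty,\qquad\prod_{t=1}^k\hat\delta_t\sigma_t\ge1\quad(k\ge1). \tag{7}$$
*In that case $\{\sigma_t\}$ can be taken nonincreasing.*

*Proof:* If the series converges, take $\sigma_t=\sup_{k\ge t}G_k^{-1}$. Then $\sigma_1\cdots\sigma_k\ge\sigma_k^k\ge G_k^{-k}$.

Conversely, assume (7). Rearranging $\{\sigma_t\}$ in nonincreasing order preserves (7). The means $m_k=(\sigma_1\cdots\sigma_k)^{1/k}$ are then nonincreasing, and $G_k^{-1}\le m_k$. Hence $\sup_{k\ge t}G_k^{-2}\le m_t^2$. Carleman's inequality $\sum_t(a_1\cdots a_t)^{1/t}\le\mathrm e\sum_ta_t$, valid for $a_t>0$ [13, §1.3], gives $\sum m_t^2\le\mathrm e\sum\sigma_t^2<\infty$. ∎

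**Theorem 3.3.** *Under Assumption 1, Algorithm 1 stops at a solution or converges to one in each of the following cases:*

*(i) condition (Q) holds;*

*(ii) $\varphi$ is monotone and $\sum_t(1+|\lambda_t|)^{-2}=\infty$.*

*Proof:* Suppose the run is infinite. If $\liminf\|\varphi_t\|=0$, some cluster point solves (1). The distance to that point is nonincreasing, so the whole sequence converges.

Otherwise $\inf\|\varphi_t\|>0$. Then (5) gives $\sum\theta_t^2<\infty$ and $\sum r_t^{-4}<\infty$. Hence $1+\theta_t\le r_t/2$ for all $t$ beyond some $t_0\ge1$, and (4) gives
$$r_t\le2\delta_t\theta_tr_{t-1}\qquad(t>t_0). \tag{8}$$
In particular, $\delta_t>0$ and $\theta_t>0$ for $t>t_0$.

(i) By (8), $\prod_{t_0<t\le k}2\delta_t\theta_t\ge1/r_{t_0}$. Put $\sigma_t=1/\hat\delta_t$ for $t<t_0$, $\sigma_{t_0}=r_{t_0}/\hat\delta_{t_0}$, and $\sigma_t=2\theta_t$ for $t>t_0$. Then (7) holds, which contradicts (Q).

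(ii) Monotonicity gives $-\varphi(x_t)^Td_t\le\|\varphi_t\|^2$. With (3), this implies
$$\alpha_t\le\frac1{\omega r_t^2},\qquad\ell_t\le\|x_t-v_t\|\le\frac{\|\varphi_t\|}{\omega r_t}. \tag{9}$$
For large $t$ we therefore have $\|\varphi(x_t)\|\ge\|\varphi_t\|/2$. Then $\ell_t\le2\alpha_t\|\varphi_t\|$, and $\theta_{t+1}\le C/r_t^2$. Now (8) gives $r_tr_{t-1}\le C\delta_t$, so
$$(1+|\lambda_t|)^{-2}\le\delta_t^{-2}\le C^2(r_t^{-4}+r_{t-1}^{-4}).$$
The right side is summable, a contradiction. ∎

**Theorem 3.4.** *Under Assumption 1, for any weights and every $k\ge1$ reached by the run,*
$$\min_{0\le t\le k}\|\varphi_t\|\le\frac C{\sqrt k}\prod_{t=1}^k(1+\delta_t)^{1/k}.$$

*Proof:* Let the minimum be $\epsilon>0$, and let $1\le t\le k$. If $r_t>2$, then (4) gives $r_t/r_{t-1}\le2(1+\delta_t)\theta_t$. If $r_t\le2$, then $r_t/r_{t-1}\le2$ and $\ell_t\ge c\epsilon/4$. In both cases (5) yields
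$$r_t/r_{t-1}\le C(1+\delta_t)(\ell_{t-1}+\ell_t)/\epsilon.$$
The product of the left sides is $r_k\ge1$. By the arithmetic–geometric mean inequality and (5), the geometric mean of the numbers $\ell_{t-1}+\ell_t$ is $O(k^{-1/2})$. ∎

**Remark 3.5.** Both theorems concern a single run, so the weights may be computed from the iterates.

## IV. NECESSITY OF THE CONDITION

The next lemma allows us to prescribe $\varphi$ only where the algorithm evaluates it.

**Lemma 4.1.** *Let $S\subset\mathbb R^n\setminus\{0\}$, and let $F:S\cup\{0\}\to\mathbb R^n$ be $L$-Lipschitz. Suppose $F(0)=0$, $F(w)^Tw\ge0$ on $S$, and $\inf_S\|F\|>0$. Then $F$ has a $9L$-Lipschitz extension $\varphi$ to $\mathbb R^n$ with $\varphi(w)^Tw\ge0$ everywhere and no zero except the origin.*

*Proof:* By Kirszbraun's theorem [17], $F$ has an $L$-Lipschitz extension $\bar F$ to $\mathbb R^n$. Put $\varphi(0)=0$. For $w\ne0$, let $\hat w=w/\|w\|$ and
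$$\varphi(w)=\bar F(w)+\chi(w)\hat w,\qquad\chi(w)=(-\bar F(w)^T\hat w)_++L\operatorname{dist}(w,S\cup\{0\}).$$
We have $\chi(w)\le2L\|w\|$ and $\|w'\|\|\hat w-\hat w'\|\le2\|w-w'\|$. Hence $\chi$ is $4L$-Lipschitz and $\chi(w)\hat w$ is $8L$-Lipschitz. Also $\chi=0$ on $S$, and $\varphi(w)^Tw\ge L\|w\|\operatorname{dist}(w,S\cup\{0\})$. A nonzero root would therefore lie in the closure of $S$, where $\|\varphi\|\ge\inf_S\|F\|>0$. ∎

**Theorem 4.2.** *Suppose that a prescribed sequence $\{\lambda_t\}$ violates (Q). For any choice of the other parameters, there are a point $v_0$ and a problem with $\Omega=\mathbb R^3$ satisfying Assumption 1 such that Algorithm 1 never stops and $\|\varphi_t\|\ge1/2$ for all large $t$.*

In the example, the solution is the origin and the iterates spiral towards the unit circle. Small oscillations of $\|\varphi_t\|$ make the vertical component of $d_t$ grow exponentially. The line search then accepts points only in a thin layer, whose thickness tends to zero.

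*Proof:* We construct a run together with values $F$ at the points it evaluates, and then apply Lemma 4.1.

### A. THE MODEL FIELD

Put
$$K=1+5\varsigma,\quad c_1=\omega\varrho^2/16,\quad c_2=96\varsigma,\quad c_3=\tau\omega\varrho c_1/4,\quad c_4=36\varsigma c_2.$$
Fix an integer $N\ge2+8(2c_4+1)/c_3$, and put
$$A=\max\{K,8Nc_2\},\quad c_5=\tau(2-\tau)c_1^2/6,\quad c_6=64c_2(A+1)+4c_2^2+1.$$
In this proof, $c>0$ and the constants in $O(\cdot)$ depend only on $\zeta,\varsigma,\varrho,\tau,\mu_{\min}$. The numbers $\eta$ and $H_*$ below are sufficiently small in terms of the same parameters. A number $\epsilon>0$ is chosen last.

Fix a small $\eta>0$. Take a nonincreasing $\{\sigma_t\}$ satisfying (7), and define
$$a_t=8\sqrt{\sigma_t},\qquad R_t=1+a_t+c_6\sum_{j\ge t}a_j^4.$$
Then $R_t$ decreases strictly to $1$. Choose $t_1\ge1$ so large that $\lambda_t\ne1$ for $t>t_1$, that $H_*:=a_{t_1}$ is small, and that $R_*:=R_{t_1}\le3/2$.

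Let $H=0$ on $[0,1]$ and $H=H_*$ on $[R_*,\infty)$. Let $H(R_t)=a_t$ for $t\ge t_1$, with linear interpolation. Then $H$ is nondecreasing and $1$-Lipschitz.

Write points as $(z,s)\in\mathbb C\times\mathbb R$, with the real inner product. With $H=H(|z|)$, define
$$\Psi(z)=(i+AH^2)z,\qquad m(z,s)=K\operatorname{sgn}(s)\min\{|s|,(2H-|s|)_+\},$$
$$\Phi(z,s)=(\Psi(z),\,s-m(z,s)).$$
The map $\Phi$ is Lipschitz, and $\Psi$ is $2$-Lipschitz because $H_*$ is small. Since $0\le sm\le KH^2$, and $H=0$ for $|z|\le1$, every $w=(z,s)$ satisfies
$$0\le\Phi(w)^Tw\le AH^2|z|^2+s^2,\qquad\|\Phi(w)\|\ge\min\{1,\|w\|\}. \tag{10}$$

### B. THE FIRST $t_1$ ITERATIONS

Let $g=\Psi(R_*)$ and $\hat g=g/|g|$. The first coordinate of $\hat g$ satisfies $0<\hat g_1\le AH_*^2$. Put
$$f=\epsilon(\hat g,1),\qquad b=(1,0,1),\qquad\Delta=\tau\zeta b^Tf/2\ge\tau\zeta\epsilon/2.$$
For $0\le t<t_1$, define
$$v_t=(R_*,0,0)+(t_1-t)\Delta b,\qquad F(v_t)=f,\qquad F(v_t-\zeta f)=b.$$
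For small $\epsilon$, these data form a run. Indeed $d_t=-f$, the first trial passes (3) because $b^Tf\ge\epsilon$ and $\|f\|^2=2\epsilon^2$, and Step 4 subtracts $\Delta b$.

These $2t_1$ points are distinct and satisfy $F(w)^Tw\ge0$. Since $\eta$ and $\hat g_1$ are small compared with $\tau$, they lie outside the closed set
$$W=\{(z,s):|z|\le R_*+2\eta|s|\}.$$

Put $F(v_{t_1})=(g,0)$, where $v_{t_1}=(R_*,0,0)$. Lemma 2.2(i) gives $d_{t_1}=(-g,D_{t_1})$ with $|D_{t_1}|=|g|^2/(2\epsilon)$.

Let $\Pi_t=\prod_{t_1<j\le t}\delta_j\sigma_j$. By (7), $\Pi_*=\inf_{t\ge t_1}\Pi_t>0$. By taking $\epsilon$ small, we make $\Lambda=\Pi_*|D_{t_1}|$ as large as we need.

### C. THE LINE SEARCH FOR $t\ge t_1$

From now on, every trial point receives the value $F=\Phi$. Write $v_t=(z_t,s_t)$, $H_t=H(|z_t|)$ and $d_t=(p_t,D_t)$. Divide the indices $t\ge t_1$ into consecutive blocks of length $N$. We prove the following by induction.

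- **(a)** $R_t\le|z_t|\le R_*$, $H_t\ge2^{t_1-t}H_*$ and $|s_t|\le H_t^2$. At the start of a block, $|s_t|\le H_t^2/2$.
- **(b)** $F(v_t)=(g_t,0)$, where $\frac12\le|g_t|\le2$, $g_t=\Psi(z_t)+O(H_t^2)$ and $g_t^Tz_t\ge0$.
- **(c)** $|D_t|\ge8^{t-t_1}\Pi_t|D_{t_1}|$ and $|p_t|\le\eta|D_t|$.

These hold at $t_1$. Assume them up to $t$. Since $\Pi_t\ge\Pi_{t+1}/\delta_{t+1}$, they imply
$$|D_t|\ge\Lambda\max\{1,1/\delta_{t+1}\},\qquad H_t^2|D_t|\ge2^{t-t_1}H_*^2\Lambda. \tag{11}$$

Call $h=\alpha|D_t|$ the height of the trial point $x=(z',s')$, and suppose $h\ge\varrho H_t/2$. Then $s'$ has the sign of $D_t$, and
$$\big||s'|-h\big|\le H_t^2\le h/10,\qquad|z'-z_t|\le\eta h.$$
After division by $|D_t|$, test (3) reads
$$V-E\ge\varsigma\xi h\,(1+|p_t|^2/D_t^2),\qquad V=|m(x)|-|s'|,\quad E=\Psi(z')^Tp_t/|D_t|.$$
Using $g_t^Tp_t=-|g_t|^2$, (b) and (11), we get
$$|E|\le4/|D_t|+\eta\big(2\eta h+O(H_t^2)\big)\le\omega h/2.$$

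If $h\ge3H_t$, then $|s'|\ge2H(|z'|)$. Hence $V<0$ and the trial is rejected.

If $h<3H_t$, then for small $H_*$,
$$\|\Phi(x)-(iz_t,0)\|\le\tfrac14,\qquad\tfrac34\le\|\Phi(x)\|\le2. \tag{12}$$
If moreover $h\le H_t/2$, then $|s'|\le H(|z'|)$ and $V=5\varsigma|s'|\ge4.5\varsigma h$. Since $\xi\le2$, the trial is accepted.

By (11), the first height exceeds $3H_t$. The accepted height therefore satisfies $\varrho H_t/2<h<3H_t$. At the accepted point,
$$\omega h\le V-E\le6\varsigma h,\qquad\omega h/2\le V\le6\varsigma h.$$
Now $\rho_t=h(V-E)/\|\Phi(x_t)\|^2$ and $s_{t+1}-s_t=\tau\rho_tV\operatorname{sgn}D_t$. Hence
$$c_1H_t^2\le\rho_t\le c_2H_t^2,\qquad|z_{t+1}-z_t|\le4c_2H_t^2, \tag{13}$$
$$c_3H_t^3\le(s_{t+1}-s_t)\operatorname{sgn}D_t\le c_4H_t^3. \tag{14}$$

Step 4 also gives
$$\|v_t\|^2-\|v_{t+1}\|^2=2\tau\rho_t\Phi(x_t)^Tx_t+\tau(2-\tau)\rho_t^2\|\Phi(x_t)\|^2.$$
Here $0\le\Phi(x_t)^Tx_t\le16(A+1)H_t^2$ by (10). Moreover $s_{t+1}^2-s_t^2=O(H_t^5)$ by (a) and (14). Dividing by $|z_t|+|z_{t+1}|\in[1,3]$, we obtain
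$$c_5H_t^4\le|z_t|-|z_{t+1}|\le c_6H_t^4. \tag{15}$$

The function $r\mapsto r-c_6H(r)^4$ is nondecreasing for small $H_*$. Therefore $|z_{t+1}|\ge R_t-c_6a_t^4\ge R_{t+1}$. Also $H_{t+1}\ge H_t-c_6H_t^4\ge H_t/2$. This proves the first two parts of (a) at $t+1$.

### D. THE VALUES AT THE ITERATES

Let $k$ be the start of the current block, and write $\bar H=H_k$. By (15), $\bar H-Nc_6\bar H^4\le H_{k+j}\le\bar H$ for $0\le j\le N$. Define
$$g_{k+j}=(1+n_j\bar H^2)\Psi(z_k)\quad(0\le j<N),\qquad g_{k+N}=\Psi(z_{k+N}).$$
Here $n_0=0$, $n_{N-1}=-N$, and $n_j=n_{j-1}\pm1$ for $1\le j\le N-2$.

By (11) and Lemma 2.2(ii), the two choices of sign give opposite signs of $D_{k+j}$. Since $s_{k+j}$ is already known, we choose the sign so that
$$D_{k+j}\,s_{k+j}\le0\qquad(1\le j\le N-2). \tag{16}$$

*Property (b).* The first two parts follow from (13) and the definition. For the third part, when $j<N$,
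$$\Psi(z_k)^Tz_{k+j}\ge A\bar H^2-2\cdot4Nc_2\bar H^2\ge0.$$
When $j=N$, it follows from $\Psi(z)^Tz\ge0$.

*The rest of (a).* By (14), $|s_{k+j}|\le\bar H^2/2+Nc_4\bar H^3\le H_{k+j}^2$. For the end of the block, there are two cases.

If $|s_{k+j}|\le\bar H^2/4$ for some $0\le j\le N$, then $|s_{k+N}|\le\bar H^2/4+Nc_4\bar H^3\le H_{k+N}^2/2$.

Otherwise $s$ keeps its sign throughout the block. By (14) and (16),
$$|s_k|-|s_{k+N}|\ge\big((N-2)c_3/8-2c_4\big)\bar H^3\ge\bar H^3.$$
Since $\bar H^2-H_{k+N}^2=O(\bar H^5)$, we again have $|s_{k+N}|\le H_{k+N}^2/2$.

*Property (c).* Now write $f=g_t$, $g=g_{t+1}$ and $y=g-f$. There are two kinds of step.

Inside a block, $y$ is parallel to $f$ and $|y|\ge\bar H^2|\Psi(z_k)|$.

At the end of a block, $|g|-|f|\ge N\bar H^2-2Nc_6\bar H^4\ge\bar H^2$. This uses (15) and the fact that $|\Psi(z)|$ is a $2$-Lipschitz function of $|z|$. It follows that $g^Ty\ge|g|\bar H^2$.

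In both cases,
$$|g^Ty|\ge|f|^2H_t^2/4. \tag{17}$$
By (a), $H_t^2\ge a_t^2\ge64\sigma_{t+1}$. Lemma 2.2(ii) then gives $|D_{t+1}|\ge8\delta_{t+1}\sigma_{t+1}|D_t|$, which is the first part of (c).

For the second part, put $q_t=(p_t+g_t)/D_t$. This vector is orthogonal to $g_t$, and $q_{t_1}=0$. By (2),
$$q_{t+1}=Uq_t-\frac{Uf}{D_t},\qquad Uw=w-\frac{g^Tw}{g^Ty}\,y.$$
For $w$ orthogonal to $f$, direct expansion gives
$$|Uw|^2=|w|^2-\frac{(y^Tw)^2\,(|g|^2-|f|^2)}{(g^Ty)^2}.$$
Thus $|Uq_t|\le|q_t|$ in both kinds of step: in the first $y^Tq_t=0$, and in the second $|g|>|f|$. By (17), $|Uf|\le66/H_t^2$. Summing with (11), we get $|q_{t+1}|\le132/(H_*^2\Lambda)$. For large $\Lambda$, this gives $|p_{t+1}|\le\eta|D_{t+1}|$ and closes the induction.

### E. CONSISTENCY OF THE DATA

Let $S'$ consist of the iterates and evaluated trial points with $t\ge t_1$, and put $F(0)=0$. On $S'\cup\{0\}$, the difference $F-\Phi$ vanishes except at the iterates, where it is $O(H_t^2)$. So $F$ is well defined and Lipschitz on this set once we show that $v_t$ is at distance at least $cH_t^2$ from all the other points. This is clear for the origin.

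*Trial points.* Let $x$ be a trial point of iteration $j$, with height $h>\varrho H_j/2$, and put $\Delta'=\|x-v_t\|$. Then $0.9h\le\Delta'+H_t^2$, and
$$H_t\le H_j+|z_j-z_t|\le2h/\varrho+\eta h+\Delta'=O(\Delta'+H_t^2).$$
Hence $\Delta'\ge cH_t$.

*Other iterates.* Since $H_t$ is nonincreasing, it suffices to show that $|z_k-z_t|\ge cH_t^2$ for all $k>t$.

Suppose first that $|z_j-z_t|\le1/4$ for $t\le j<k$. By (12), the $j$th step has a component of at least $\tau\rho_j/2$ along the unit vector $-iz_t/|z_t|$. So $|z_k-z_t|\ge\tau c_1H_t^2/2$.

Otherwise, $|z_l-z_t|>1/4$ for some $l$ with $t<l<k$. Then $\sum_{t\le j<l}H_j^2\ge1/(16c_2)$ by (13), and $|z_k-z_t|\ge|z_t|-|z_l|$ by (15). If $H_l<H_t/2$, this difference exceeds $H_t/2$, because $H$ is $1$-Lipschitz. If $H_l\ge H_t/2$, then (15) shows that it is at least $c_5H_t^2/(64c_2)$.

*Extension.* The set $S'\cup\{0\}$ lies in $W$. Adding the finitely many points of part B, which lie outside $W$, keeps $F$ Lipschitz. The trial points in $S'$ have norm at least $1/2$. By (10), (b) and part B, all hypotheses of Lemma 4.1 hold.

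The extension $\varphi$ satisfies Assumption 1, with the origin as its only solution. It agrees with $F$ at every evaluated point, so Algorithm 1 reproduces the run. By (b), $\|\varphi_t\|\ge1/2$ for $t\ge t_1$. ∎

Theorems 3.3(i) and 4.2 together answer the first part of our question.

**Theorem 4.3.** *Fix the parameters of Algorithm 1 and a real sequence $\{\lambda_t\}$. The algorithm stops at or converges to a solution, for every problem satisfying Assumption 1 and every $v_0\in\Omega$, if and only if (Q) holds.*

## V. APPLICATION TO THE CHOICE OF WEIGHTS

**Corollary 5.1.**

*(i) If $\liminf G_k/\sqrt k<\infty$, then (Q) holds.*

*(ii) If $\{\delta_t\}$ is positive and nondecreasing, then (Q) is equivalent to $\sum\delta_t^{-2}=\infty$.*

*(iii) Some weights guarantee convergence on all monotone problems satisfying Assumption 1, but not on all problems satisfying Assumption 1.*

*Proof:* (i) The terms of the series in (Q) are nonincreasing. If the series converges, they are $o(1/t)$, so $G_t/\sqrt t\to\infty$.

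(ii) One direction follows from $G_t\le\delta_t$. For the other, take $\sigma_t=1/\delta_t$ in Lemma 3.2.

(iii) Let $\lambda_t=1+t^{2t}$ if $t$ is a power of $2$, and $\lambda_t=0$ otherwise. Theorem 3.3(ii) applies. However, $G_k\ge2^j>k/2$ for $2^j\le k<2^{j+1}$, so (Q) fails. ∎

All bounded sequences satisfy (Q), but they are not equally cheap. Let $\mathcal N(\epsilon)$ be the number of evaluations of $\varphi$ made up to the first iterate with $\|\varphi_t\|\le\epsilon$.

**Theorem 5.2.** *Fix the parameters of Algorithm 1 and a bounded sequence $\{\lambda_t\}$.*

*(i) Under Assumption 1, $\mathcal N(\epsilon)=O(\epsilon^{-4})$. If $\lambda_t\equiv1$ or $\varphi$ is monotone, then $\mathcal N(\epsilon)=O(\epsilon^{-2})$. The constants depend on the problem only through $L$ and $R$.*

*(ii) If $\inf\delta_t>0$, there are $L,c>0$ with the following property. For every small $\epsilon$, some constrained problem in $\mathbb R^4$ satisfies Assumption 1 with constant $L$ and has $\mathcal N(\epsilon)\ge c\epsilon^{-4}$ from a starting point with $R\le3$.*

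Part (ii) covers the weights $\lambda_t=(2t+5)^{-2}$ used in the experiments of [1].

*Proof:* (i) By Theorem 3.4, there are $O(\epsilon^{-2})$ iterations. Over these, (5) gives $\sum\theta_t^2=O(\epsilon^{-2})$, and so $\sum\theta_t=O(\epsilon^{-2})$ by the Cauchy–Schwarz inequality. Also by (5), iteration $t$ uses $O(1+\log r_t)$ evaluations.

By (4), $r_t\le r_{t-1}(1+(1+\delta_t)\theta_t)$. Hence $\log r_t=O(\epsilon^{-2})$, which gives the general bound. If $\lambda_t\equiv1$, then $\log r_t\le\theta_t$. If $\varphi$ is monotone, then (5) and (9) give $r_{t-1}\theta_t\le\tau L/\omega$, so $r_t$ is bounded.

(ii) Let $\delta=\min\{1,\inf\delta_t\}$ and $K=1+5\varsigma$. Choose $B\ge2$, then $C_1$, then $\Lambda$, all independent of $\epsilon$, such that
$$\delta^2(B-1)^2\ge8B,\qquad C_1\ge\max\Big\{\frac{2B}{\varrho\min\{1,\omega\}},\frac{4K^2}{\tau\omega\varrho}\Big\},\qquad\frac{\delta\Lambda}8\ge\max\Big\{\frac{2B}\delta,\frac{C_1}\zeta,\tau\zeta\Big\}.$$
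Put $a=\Lambda\epsilon$, $H=C_1a$ and $\Omega=\mathbb R\times[0,a]\times\{0\}^2$. For $w\in\mathbb R^4$, define
$$\beta=\min\{1,(w_2/a)_+\},\qquad m=K\operatorname{sgn}(w_4)\min\{|w_4|,(2H-|w_4|)_+\},$$
$$\Phi(w)=\big(2H|m|,\ (2\beta-1)|m|,\ a+(B-1)a\beta,\ w_4-m\big).$$
For small $\epsilon$, the Lipschitz constant of $\Phi$ is bounded independently of $\epsilon$.

*First iteration.* Let $v_0=(2,a-\tau\zeta\epsilon/4,0,0)$ and $F(v_0)=\epsilon(e_3+e_4)$. At $x_0=v_0-\zeta F(v_0)$, put
$$F(x_0)=2\varsigma\zeta\epsilon\,(a+\zeta\epsilon,-1,1,0).$$
Both points satisfy $F(w)^Tw\ge0$. For small $\epsilon$ we have $\xi\le1$, so $x_0$ is accepted. The step raises the second coordinate by at least $\tau\zeta\epsilon/3$ before projection. Hence $v_1=(2-O(\epsilon^2),a,0,0)$. At all later points, put $F=\Phi$.

*Later iterations.* We claim that, as long as $z_t\ge1$,
$$v_t=(z_t,b_t,0,0),\qquad F(v_t)=\Gamma_te_3,\qquad d_t=-\Gamma_te_3+D_te_4,\qquad|D_t|\ge2^{t/2}\delta\Lambda a/8.$$
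Here $(b_t,\Gamma_t)=(a,Ba)$ for odd $t$ and $(b_t,\Gamma_t)=(0,a)$ for even $t$. The claim implies $|D_t|\ge2Ba/\delta$ and $\zeta|D_t|\ge2^{t/2}H$.

Lemma 2.2(i) gives $|D_1|=B^2\Lambda a/2$. By Lemma 2.2(ii), $|D_t|$ is then multiplied alternately by at least $\delta(B-1)/(2B^2)$ and $\delta B(B-1)/2$. The product of these factors is at least $2$. This proves the bound on $D_t$, provided $b_t$ alternates.

To see that it does, consider a trial of height $h=\alpha|D_t|>\varrho H$. Test (3) reads
$$|m|-h+\Gamma_t^2/|D_t|\ge\varsigma\xi h\,(1+\Gamma_t^2/D_t^2),$$
where $\Gamma_t^2/|D_t|\le Ba\le\min\{1,\omega\}h/2$. The test fails for $h\ge2H$ and holds for $h\le H$. So the accepted height lies in $(\varrho H,2H)$.

At the accepted point, $h\le|m|\le\|\Phi(x_t)\|\le2Kh$. Thus $\omega/(4K^2)\le\rho_t\le2$. The second coordinate moves by $\tau\rho_t|m|\ge a$ towards the other endpoint of $[0,a]$, and the projection places it there. The first coordinate decreases by $O(\epsilon^2)$. This proves the claim for at least $c\epsilon^{-2}$ iterations.

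*Extension and count.* Let $S$ be the finite set of points evaluated in these iterations, and put $F(0)=0$. For $t\ge1$, we have $\Phi(v_t)^Tv_t=0$, and the trial points satisfy
$$\Phi(x)^Tx\ge(2H-h)|m|+h^2-h\Gamma_t^2/|D_t|\ge0.$$
The difference $F-\Phi$ is nonzero only at $0$, $v_0$ and $x_0$, where it is $O(\epsilon)$. Each of these points is at distance at least $c\epsilon$ from all the others. Lemma 4.1 therefore gives a problem with $L$ independent of $\epsilon$ and with the origin as its only solution.

All residuals in these iterations exceed $\epsilon$. Since $\zeta|D_t|\ge2^{t/2}H$, iteration $t$ rejects at least $(t/2-1)\log2/\log(1/\varrho)$ trials. Summing over $c\epsilon^{-2}$ iterations completes the proof. ∎

## CONCLUSION

For Lipschitz equations satisfying the Minty condition, the family of [1] is guaranteed to converge exactly when its weights satisfy (Q). Bounded weights give an $O(\epsilon^{-2})$ iteration bound. If they stay away from $1$, however, the worst-case number of evaluations is of order $\epsilon^{-4}$, against $O(\epsilon^{-2})$ for the choice $\lambda_t\equiv1$. For monotone operators, $\sum(1+|\lambda_t|)^{-2}=\infty$ is sufficient for convergence. We have not determined whether it is necessary.
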